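# HEN: A High-Breakdown Elastic Net for Arbitrarily Correlated Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust elastic net estimators are meant to resist outliers while keeping correlated predictors together. We show that one outlier can separate the PENSE coefficients of two identical predictors. We also show that, without assumptions on the clean data, an estimator that prevents this for a fixed fraction of outliers must fail to fit some noiseless data sets.

Both goals can be met when the clean observations are jointly Gaussian, whatever their covariance matrix. For each fixed $\varepsilon_0<1/2$ we construct two estimators from semidefinite programs of polynomial size. They tolerate the arbitrary replacement of any fraction $\varepsilon\le\varepsilon_0$ of the sample, and their guarantees hold with high probability. The first needs a sample size polylogarithmic in the number $p$ of predictors. It equals the classical elastic net on clean data and retains the grouping inequality under contamination. For bounded variances and penalties that do not vanish too quickly, it estimates the population elastic net with asymptotic bias $O(\varepsilon\log(1/\varepsilon))$ in prediction norm.

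The second estimator performs sparse regression with no eigenvalue condition and no bound on the coefficients, provided that the support consists of $s$ groups of at most $g$ predictors drawn at random from a known list. From a sample of size polynomial in $s$, $g$ and $\log p$, its prediction error is $O(\varepsilon\log(1/\varepsilon))$ times the error scale, plus a vanishing fraction of the scale of the response. The degrees of all these polynomials depend on $\varepsilon_0$.

# 1 Introduction

Proteomic and genomic studies often record far more variables than subjects. Molecules in a common pathway can be almost collinear, and some samples are spoiled in preparation or come from atypical patients. The elastic net of Zou and Hastie [1] is popular for such data because of its *grouping effect*: the difference between two coefficients is bounded by a multiple of the distance between the two predictors. It offers no protection against outliers.

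Cohen Freue, Kepplinger, Salibián-Barrera and Smucler [2] proposed PENSE, which combines the elastic net penalty with an S-loss. Their aim was a computable estimator that resists leverage points and handles many strongly correlated predictors. They proved that PENSE stays bounded under heavy contamination, and that it is consistent when $p/n\to0$ and the design is well conditioned. The grouping effect was supported by simulations, and their algorithm finds local minima. This leaves open whether all the aims can be achieved by one estimator.

Other robust sparse methods treat correlation as an obstacle. Methods built on pairwise robust correlations or inner products [3, 4] are fast, but their entrywise biases can add up over the active variables. Polynomial-time estimators that tolerate a small constant fraction $\varepsilon$ of leverage points were given in [5, 6, 7]. For a Gaussian design with unknown covariance, Liu and Novikov [7] obtain an error of order $\varepsilon^{3/4}$. These results allow various non-Gaussian models, but they need an isotropic design, a restricted eigenvalue condition or a bounded condition number.

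Without such conditions, sparse regression appears to be computationally hard even on clean data [8]. Chandrasekaran, Meka and Stavropoulos [9] recently showed that it becomes tractable when the support is uniformly random. Their sample size depends doubly logarithmically on the condition number, and their model has no outliers.

In this paper we first show that robust grouping fails for PENSE and cannot be had in a distribution-free sense. We then construct a High-breakdown Elastic Net (HEN) that achieves it at every Gaussian model. A companion estimator, PANEL, shows that sparse regression on random supports remains tractable with any fixed fraction of adversarial outliers below one half. Its guarantee involves no condition number, and whole pathways may be active together. Both estimators rest on a covariance estimator for $p\gg n$ whose contamination bias in each direction is proportional to the variance in that direction.

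Several ideas come from earlier work. The covariance estimator relaxes a minimum distance estimator [10] by the sum-of-squares method [11]. The fourth-moment argument for small $\varepsilon$ follows Kothari, Manohar and Zhang [12], whose method was applied to sparse means in [13]. Polynomial certificates of anti-concentration were introduced in [14, 15], and were used in [16] for covariance estimation with $n$ polynomial in $p$. Preconditioning for random supports is the idea of [9], and our analysis of it uses an exchangeability argument of the kind in [17].

Sections 2 and 3 define HEN and PANEL. Section 4 states their properties and Section 5 concludes. The proofs are in the Technical Appendix.

# 2 HEN: a high-breakdown elastic net

Fix $\varepsilon_0\in(0,1/2)$ and let $p\ge3$. Except in Section 4.1, we assume the following.

G0. The clean observations $\mathbf z_i^\circ=(\mathbf x_i^\circ,y_i^\circ)\in\mathbb R^{p+1}$, $1\le i\le n$, are i.i.d. $N(\boldsymbol\mu,\Sigma)$. Both parameters are unknown and arbitrary, and $\Sigma$ may be singular.

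C0. We observe $\mathbf z_1,\dots,\mathbf z_n$, where $\mathbf z_i=\mathbf z_i^\circ$ outside a set $O$ of $\varepsilon n\le\varepsilon_0n$ indices. The set $O$ and the replaced values may depend on the clean sample and on all parameters. The fraction $\varepsilon$ is unknown.

The letters $C$ and $c$ denote positive constants that depend only on $\varepsilon_0$ and may change from line to line. We write $\|\mathbf v\|_\Sigma^2=\mathbf v^\top\Sigma\mathbf v$ and identify $\boldsymbol\beta\in\mathbb R^p$ with $(\boldsymbol\beta,0)$. Let

$$
\mathbf r(\boldsymbol\beta)=(-\boldsymbol\beta,1),\qquad R(\boldsymbol\beta)=\|\mathbf r(\boldsymbol\beta)\|_\Sigma^2,\qquad P_\alpha(\boldsymbol\beta)=\tfrac12(1-\alpha)\|\boldsymbol\beta\|_2^2+\alpha\|\boldsymbol\beta\|_1 .
$$

Thus $R(\boldsymbol\beta)=\operatorname{Var}(y-\mathbf x^\top\boldsymbol\beta)$. The *population elastic net* $\boldsymbol\beta^*$ minimizes $R+\lambda P_\alpha$. Replacing $\Sigma$ by the sample covariance matrix gives the slopes of the classical elastic net. HEN is

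$$
\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\ \|\mathbf r(\boldsymbol\beta)\|_{\hat\Sigma}^2+\lambda P_\alpha(\boldsymbol\beta), \tag{1}
$$

with the matrix $\hat\Sigma$ defined below. One matrix serves for all $\lambda$ and $\alpha$.

## 2.1 Blocks and moment conditions

The construction uses a family $\mathcal A$ of subsets of $\{1,\dots,p+1\}$, called *blocks*, that together cover all coordinates. For HEN the blocks are all pairs. The family defines the seminorm

$$
\|\mathbf v\|_{\mathcal A}=\inf\Big\{\sum_{A\in\mathcal A}\|\mathbf v_A\|_\Sigma:\ \mathbf v=\sum_{A\in\mathcal A}\mathbf v_A,\ \operatorname{supp}\mathbf v_A\subset A\Big\}.
$$

We have $\|\mathbf v\|_\Sigma\le\|\mathbf v\|_{\mathcal A}$, with equality if $\mathbf v$ is supported in one block. If all variances are at most one, then $\|\mathbf v\|_{\mathcal A}\le\|\mathbf v\|_1$.

Put $\gamma=1-2\varepsilon_0$ and $d=\lceil(32/\gamma^2)^2\rceil$. With $h_j$ the orthonormal Hermite polynomials, define a polynomial $q$ of degree $d$ by

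$$
q(t^2)=\frac{\sum_{j=0}^d h_{2j}(0)h_{2j}(t)}{\sum_{j=0}^d h_{2j}(0)^2}.
$$

Then $q(0)=1$. Since $h_{2j}(0)^2=\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$, a standard normal variable $Z$ satisfies

$$
\kappa:=\mathbb E\,q(Z^2)^2\le 2/\sqrt d\le\gamma^2/16 .
$$

Let $Q(t,V)=V^dq(t^2/V)$, which is a polynomial in $(t,V)$.

For a candidate sample $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ and a direction $\mathbf v$, put $t_{ij}=(\boldsymbol\zeta_i-\boldsymbol\zeta_j)^\top\mathbf v/\sqrt2$. Writing "ave" for the average over all $n^2$ pairs $(i,j)$, define

$$
V=\operatorname{ave}t_{ij}^2,\qquad F_1=\operatorname{ave}t_{ij}^4-3V^2,\qquad F_2=\operatorname{ave}Q(t_{ij},V)^2-\kappa V^{2d}. \tag{2}
$$

Here $V$ is the sample variance in direction $\mathbf v$. The form $F_1$ measures heavy tails, and $F_2$ measures concentration near a point. Both vanish when sample moments are replaced by Gaussian moments. Their degrees in $\mathbf v$ are $2k_1$ and $2k_2$, where $k_1=2$ and $k_2=2d$.

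## 2.2 Algorithm

We would like to change as few observations as possible so that $F_1$ and $F_2$ become small on small sets of variables. We solve a convex relaxation of this problem.

Treat $w_1,\dots,w_n$ and the entries of $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ as indeterminates. For an integer $k$, consider the polynomials

$$
w_i^2-w_i,\qquad w_i(\boldsymbol\zeta_i-\mathbf z_i),\qquad \sum_{i=1}^n w_i-(n-k). \tag{3}
$$

A linear functional $L$ on the polynomials of degree at most $4d+4$ is *feasible at level $k$* if the following conditions hold, with $\theta=n^{-1/4}$.

1. $L[1]=1$, $L[f^2]\ge0$, and $L[fh]=0$ for each $h$ in (3), for all $f$ that the degree bound allows.
2. For every union $W$ of at most $4d$ blocks, for $l=1,2$ and for both signs, the form $\mathbf v\mapsto L[\theta V^{k_l}\pm F_l]$ is a sum of squares of polynomials in $\mathbf v\in\mathbb R^W$.

Take a feasible $L$ at the smallest possible level $0\le k\le\varepsilon_0n$, and define the symmetric matrix $\hat\Sigma$ by

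$$
\mathbf v^\top\hat\Sigma\mathbf v=L[V].
$$

If no level is feasible, put $\hat\Sigma=0$. Since $V$ is a sum of squares, $\hat\Sigma$ is positive semidefinite and (1) is convex.

Each level is a semidefinite program of size $(np|\mathcal A|)^{O(d)}$. Our computational claims refer to this size. We assume that convex programs are solved exactly and do not analyse rounding errors.

# 3 PANEL: sparse regression without eigenvalue conditions

When predictors are nearly collinear, a sparse vector $\boldsymbol\beta_0$ can have enormous coefficients whose effects almost cancel. A penalty on the raw coefficients is then unsuitable. Our second estimator uses a penalty adapted to the correlations.

Let $\mathcal G$ be a known list of groups of predictors, each of size at most $g$, and let $\pi$ be a known distribution on $\mathcal G$. The groups may overlap and need have no relation to $\Sigma$.

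S0. The covariance matrix of the predictors is fixed, and groups $G_1,\dots,G_s$ are drawn independently from $\pi$. A vector $\boldsymbol\beta_0$ supported in their union and a scale $\sigma\ge0$ are then chosen arbitrarily. The clean data follow the linear model with slopes $\boldsymbol\beta_0$ and independent $N(0,\sigma^2)$ errors.

Taking $\pi$ uniform on single predictors gives a random support. Only the location of the support is random. The coefficients and the outliers may be chosen with knowledge of it.

Given $\eta\in(0,1)$, let $M=\lceil2sg/\eta\rceil$. Draw $M$ independent batches of $s-1$ groups from $\pi$, and let the *panel* $D$ be the union of all these groups. Compute $\hat\Sigma$ using as blocks all singletons and all sets $D\cup G$ with $G\in\mathcal G$.

PANEL is $\hat{\boldsymbol\beta}^{P}=\sum_G\mathbf v_G$, where the vectors $\mathbf v_G$ are supported in $D\cup G$ and solve

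$$
\min\ \Big\|\mathbf r\Big(\sum_G\mathbf v_G\Big)\Big\|_{\hat\Sigma}^2\quad\text{subject to}\quad\sum_G\|\mathbf v_G\|_{\hat\Sigma}\le C_1s\sqrt{M\,\hat\Sigma_{yy}}. \tag{4}
$$

The constant $C_1$ depends only on $\varepsilon_0$ and is fixed in Section 6.4. Problem (4) is a group lasso with overlap [18].

# 4 Properties

## 4.1 Breakdown of the Grouping Effect

Consider PENSE without an intercept. It minimizes $\hat\sigma(\boldsymbol\beta)^2+\lambda P_\alpha(\boldsymbol\beta)$, where

$$
\hat\sigma(\boldsymbol\beta)=\inf\Big\{\sigma>0:\ \sum_i\rho\big((y_i-\mathbf x_i^\top\boldsymbol\beta)/\sigma\big)\le n\delta\Big\}.
$$

Here $\delta\in(0,1)$, and $\rho$ is the bisquare function, equal to one outside $[-c_\rho,c_\rho]$.

Let $\lambda>0$, $0\le\alpha<1$ and $1\le k<n\delta$. Keep $n-k$ clean observations in which predictors 1 and 2 are identical. Let $\sigma_1(\boldsymbol\beta)$ be the scale computed from these observations alone, with $n\delta-k$ in place of $n\delta$. Let $\bar{\boldsymbol\beta}$ minimize $\sigma_1^2+\lambda P_\alpha$, and put $\bar\sigma=\sigma_1(\bar{\boldsymbol\beta})$. This is the fit obtained by rejecting the other $k$ observations.

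**Proposition 4.1.** *Suppose that $t>0$ satisfies*

$$
\lambda\Big\{\tfrac14(1-\alpha)t^2+\alpha\,(t-2|\bar\beta_1|)_+\Big\}<\frac{k\bar\sigma^2}{n\delta}.
$$

*Then the other $k$ observations can be chosen so that $\hat\beta_1-\hat\beta_2$ is arbitrarily close to $t$ for every global minimizer of the PENSE objective.*

If $\bar\sigma>0$, the condition holds for all small $t$, even when $k=1$. The grouping inequality for the clean data would require equal coefficients. The next result shows that changing the loss function cannot cure this for all data sets.

**Proposition 4.2.** *Let $1\le k\le n$ and $p=2\lceil n/k\rceil$. Suppose that an estimator assigns equal coefficients to identical clean predictors, for every clean data set and every replacement of at most $k$ observations. Then for every $\mathbf y\in\mathbb R^n$ there is a design $\mathbf X$, with first column $\mathbf y$ and all columns of equal norm, for which $\mathbf X\hat{\boldsymbol\beta}=\mathbf 0$.*

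With 10% of outliers, twenty predictors suffice for this failure. Robust grouping therefore requires some assumption on the clean data.

## 4.2 Accuracy of the Covariance Estimator

Put $b(\varepsilon)=\varepsilon\log(1/\varepsilon)$ and $b(0)=0$.

**Theorem 4.3.** *Assume [G0] and $n\ge C(m\log p)^C$. With probability at least $1-1/n$, the following holds for every contamination satisfying [C0], every family $\mathcal A$ of blocks of size at most $m$, and every $\mathbf v\in\mathbb R^{p+1}$:*

$$
K^{-1}\|\mathbf v\|_\Sigma^2-n^{-c}\|\mathbf v\|_{\mathcal A}^2\ \le\ \|\mathbf v\|_{\hat\Sigma}^2\ \le\ K\|\mathbf v\|_\Sigma^2+n^{-c}\|\mathbf v\|_{\mathcal A}^2,\qquad K=1+Cb(\varepsilon). \tag{5}
$$

*On the same event, $\hat\Sigma$ is the sample covariance matrix if $\varepsilon=0$.*

For standardized variables, pairwise robust estimation only guarantees an error of order $\varepsilon\|\mathbf v\|_1^2$. This can far exceed the variance being estimated, however large $n$ is. In (5), the error that persists as $n$ grows is relative to that variance.

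## 4.3 Grouping and Bias of HEN

**Theorem 4.4.** *Assume [G0] and $n\ge C(\log p)^C$. With probability at least $1-1/n$, the following statements hold for every contamination satisfying [C0], every $\lambda>0$ and every $\alpha\in(0,1)$.*

*i) If $\varepsilon=0$, HEN equals the classical elastic net.*

*ii) For all predictors $j,k$ and either choice of sign,*

$$
|\hat\beta_j\pm\hat\beta_k|\le\big(1+Cb(\varepsilon)+n^{-c}\big)\,\frac{2\operatorname{sd}(y)\operatorname{sd}(x_j\pm x_k)}{\lambda(1-\alpha)},
$$

*where the standard deviations are those of the clean distribution.*

*iii) If all $p+1$ variances are at most one, then*

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\Sigma^2+\lambda(1-\alpha)\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2\le C\,b(\varepsilon)^2R(\boldsymbol\beta^*)+n^{-c}\Big(1+\frac1{\lambda\alpha}\Big)^2 .
$$

Part ii) is the inequality of [1], stated with the true correlations and with no additive error. Identical predictors receive identical coefficients along the whole path, whatever the outliers do.

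For true slopes $\boldsymbol\beta_0$ and error variance $\sigma^2$, optimality of $\boldsymbol\beta^*$ gives

$$
R(\boldsymbol\beta^*)-\sigma^2=\|\boldsymbol\beta^*-\boldsymbol\beta_0\|_\Sigma^2\le\lambda P_\alpha(\boldsymbol\beta_0).
$$

Suppose that $\alpha$ is fixed, $\|\boldsymbol\beta_0\|_1$ is bounded and $\lambda=n^{-c/4}$. Part iii) then gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\Sigma\le C\sigma b(\varepsilon)+o(1)$. Here $p$ may be exponential in a small power of $n$, and there may be more active predictors than observations. The minimax contamination bias in Gaussian regression is of order $\sigma\varepsilon$ for small $\varepsilon$ [19], so only a logarithmic factor is lost.

## 4.4 Sparse Regression for Every Covariance Matrix

**Theorem 4.5.** *Assume [G0], [S0] and $n\ge C(sg\log p/\eta)^C$. With probability at least $1-\eta-1/n$ over the groups, the panel and the clean sample, every contamination satisfying [C0] gives*

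$$
\|\hat{\boldsymbol\beta}^{P}-\boldsymbol\beta_0\|_\Sigma\le C\sigma\,b(\varepsilon)+n^{-c}\operatorname{sd}(y).
$$

The sample size and the constants do not depend on $\Sigma$ or $\boldsymbol\beta_0$. The limit $1/2$ on the contamination is sharp. At $\varepsilon=1/2$, a sample with half of its observations from $\boldsymbol\beta_0$ and half from $-\boldsymbol\beta_0$ is admissible for both models.

# 5 Conclusions

A bounded loss does not protect the grouping effect, because a leverage point can be fitted by moving along a direction that the clean data do not determine. At the Gaussian model, estimating the covariance with relative error removes this weakness. It yields grouping, high breakdown, nearly minimax bias and agreement with the classical estimator on clean data. With a random panel, it also yields robust sparse regression for every covariance matrix and most supports.

The results have three main limitations. The clean model is jointly Gaussian. The exponents are large, so the programs are not practical as they stand; some loss in sample size appears unavoidable for efficient methods [7]. Finally, the remainder in Theorem 4.5 scales with $\operatorname{sd}(y)$, so the theorem does not give exact recovery when $\sigma=0$.

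# 6 Technical Appendix

## 6.1 Breakdown of the Grouping Effect

*Proof of Proposition 4.1.* Strict convexity of $P_\alpha$ gives $\bar\beta_1=\bar\beta_2$. Let $\bar{\mathcal L}=\bar\sigma^2+\lambda P_\alpha(\bar{\boldsymbol\beta})$. Place all $k$ outliers at $\mathbf x=\Lambda(\mathbf e_1-\mathbf e_2)$, $y=\Lambda t$, where $\mathbf e_j$ is the $j$th coordinate vector and $\Lambda>0$.

The vector $\boldsymbol\beta'=\bar{\boldsymbol\beta}+\frac t2(\mathbf e_1-\mathbf e_2)$ fits the outliers exactly and has the same clean residuals as $\bar{\boldsymbol\beta}$. The bisquare satisfies $\rho(ux)\le u^2\rho(x)$ for $u\ge1$. Taking $u^2=n\delta/(n\delta-k)$ gives

$$
\hat\sigma(\boldsymbol\beta')^2\le\Big(1-\frac{k}{n\delta}\Big)\bar\sigma^2 .
$$

The increase in the penalty is the left side of the assumed inequality. Hence every minimizer $\hat{\boldsymbol\beta}$ has objective value below $\bar{\mathcal L}$.

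Suppose that its residual at the outliers exceeds $c_\rho\bar{\mathcal L}^{1/2}$ in absolute value. The outliers then contribute $k$ to the sum defining $\hat\sigma$ for every $\sigma\le\bar{\mathcal L}^{1/2}$. It follows that $\sigma_1(\hat{\boldsymbol\beta})\le\hat\sigma(\hat{\boldsymbol\beta})$, so the objective is at least $\bar{\mathcal L}$, a contradiction. Thus $|\hat\beta_1-\hat\beta_2-t|\le c_\rho\bar{\mathcal L}^{1/2}/\Lambda$, and $\Lambda$ is arbitrary. □

*Proof of Proposition 4.2.* Let $h=\lceil n/k\rceil$, and obtain $\mathbf c_l$ from $\mathbf y$ by changing the signs of its first $lk$ entries. Take the columns

$$
\mathbf c_0,\dots,\mathbf c_{h-1},-\mathbf c_0,\dots,-\mathbf c_{h-1}.
$$

Any two consecutive columns differ in at most $k$ rows. The data can therefore be obtained by replacing at most $k$ observations of a data set in which those two columns are identical. So all coefficients are equal. The columns sum to zero, and hence $\mathbf X\hat{\boldsymbol\beta}=\mathbf 0$. □

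## 6.2 Accuracy of the Covariance Estimator

Besides Gaussian concentration for Lipschitz functions, we use two standard results.

* **Hypercontractivity** [20, Theorem 5.10]. A polynomial $f$ of degree $\ell$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{\ell/2}\|f\|_{L^2}$ for $t\ge2$.
* **Matrix deviation** [21, Theorem 11.1.5]. If $\Xi$ has i.i.d. standard normal entries and $f$ is a norm with $f\le\|\cdot\|_2$, then for any bounded set $U$,
$$
\mathbb E\sup_{\mathbf u\in U}|f(\Xi\mathbf u)-\mathbb Ef(\Xi\mathbf u)|\le C\,\mathbb E\sup_{\mathbf u\in U}|\boldsymbol\xi^\top\mathbf u|,
$$
where $\boldsymbol\xi$ is standard normal and $C$ is absolute.

Write $V^\circ,F_1^\circ,F_2^\circ$ for the quantities (2) evaluated at the clean sample. For a direction $\mathbf v$, let $a_i=(\mathbf z_i^\circ-\boldsymbol\mu)^\top\mathbf v$ and $a_{ij}=(a_i-a_j)/\sqrt2$. Let $T_k$ be $1/n$ times the sum of the $k$ largest values of $a_i^4$, with $T_0=0$.

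**Lemma 6.1.** *If $n\ge C(m\log p)^C$, the following statements hold with probability at least $1-1/n$.*

*(i) For every set $W$ of at most $4dm$ coordinates, the forms $\theta(V^\circ)^{k_l}\pm F_l^\circ$ are sums of squares on $\mathbb R^W$, and $\big|V^\circ-\|\mathbf v\|_\Sigma^2\big|\le\theta\|\mathbf v\|_\Sigma^2$ there.*

*(ii) For all $1\le k\le n$, all $\mathbf v$ and all families of blocks of size at most $m$,*

$$
T_k\le C\,\frac kn\log^2\Big(\frac{en}k\Big)\|\mathbf v\|_\Sigma^4+\theta\|\mathbf v\|_{\mathcal A}^4 .
$$

*Proof.* (i) For each $W$, write $(\mathbf z_i^\circ-\boldsymbol\mu)_W=A_W\boldsymbol\xi_i$, with $\boldsymbol\xi_i$ i.i.d. standard normal of dimension at most $4dm$. A sample moment of the $\boldsymbol\xi_i$ of order at most $4d$ has variance at most $C/n$.

Apply hypercontractivity and Markov's inequality with $t=Cm\log(np)$, and take a union bound over $W$ and the monomials. With probability at least $1-1/(2n)$, all these moments are within

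$$
\theta_1=C\,(m\log(np))^{2d}/\sqrt n
$$

of their expectations. The sample size condition ensures $Cm^{2d}\theta_1\le\theta\le1/2$.

Put $\mathbf u=A_W^\top\mathbf v$, so that $\|\mathbf u\|_2=\|\mathbf v\|_\Sigma$. Then $V^\circ=\mathbf u^\top B\mathbf u$ with $\|B-I\|\le Cm\theta_1\le\theta$, which proves the second claim.

By binomial expansion, $F_l^\circ$ is a fixed linear combination of products of sample moments of $\boldsymbol\xi_i^\top\mathbf u$. It vanishes identically when those moments are replaced by their expectations. It is therefore represented by a tensor of order $2k_l$ with entries bounded by $C\theta_1$.

Let $\mathbf U=(B^{1/2}\mathbf u)^{\otimes k_l}$. Then $(V^\circ)^{k_l}=\mathbf U^\top\mathbf U$ and $F_l^\circ=\mathbf U^\top E\mathbf U$, where $E$ is symmetric with Frobenius norm at most $Cm^{2d}\theta_1\le\theta$. The matrices $\theta I\pm E$ are positive semidefinite, which proves the first claim.

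(ii) The function $f(\mathbf a)=(nT_k)^{1/4}$ is a norm bounded by $\|\mathbf a\|_2$. For standard normal $\mathbf a$ and any $u>0$, we have $\mathbb Ef^4\le ku+n\mathbb E(Z^4-u)_+$. Choosing $u=C\log^2(en/k)$ gives $\mathbb Ef^4\le Ck\log^2(en/k)$.

Let $U$ be the closed convex hull of the vectors $\Sigma^{1/2}\mathbf v$ for which $\|\mathbf v\|_\Sigma\le1$ and $\mathbf v$ has at most $m$ nonzero entries. It is the hull of at most $(p+2)^m$ unit balls of dimension at most $m$. Hence $\mathbb E\sup_U|\boldsymbol\xi^\top\mathbf u|\le C\sqrt{m\log p}$. It contains $\Sigma^{1/2}\mathbf v$ whenever $\|\mathbf v\|_{\mathcal A}\le1$.

The supremum in the matrix deviation inequality is 1-Lipschitz in $\Xi$. By concentration and a union bound over $k$, with probability at least $1-1/(2n)$,

$$
(nT_k)^{1/4}\le C\big(k\log^2(en/k)\big)^{1/4}\|\mathbf v\|_\Sigma+C\sqrt{m\log(np)}\,\|\mathbf v\|_{\mathcal A}
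$$

for all $k$, $\mathbf v$ and $\mathcal A$. Take fourth powers and divide by $n$. □

The next lemma is deterministic and concerns one fixed direction.

**Lemma 6.2.** *Let $L$ satisfy condition 1 of Section 2.2 at a level $k\le\varepsilon n$. For every $\mathbf v$:*

*(i) $\dfrac{\gamma^2}{16}L[V^{2d}]\le L[F_2]+C(V^\circ)^{2d}$.*

*(ii) $L[V]\ge cV^\circ-C|F_2^\circ|^{1/(2d)}$.*

*(iii) If $\varepsilon\le1/24$, then*

$$
|L[V]-V^\circ|\le C\varepsilon V^\circ+C\sqrt{\varepsilon\big(T_{2\varepsilon n}+\varepsilon T_n+|L[F_1]|+|F_1^\circ|\big)} .
$$

*Proof.* Write $f\equiv h$ if $f-h$ is a combination of the polynomials (3) with polynomial multipliers. Write $f\succeq h$ if $f-h$ is equivalent in this sense to a sum of squares. All relations below have degree at most $4d+4$, so $L$ preserves them.

Put $u_i=w_i$ for $i\notin O$ and $u_i=0$ for $i\in O$. Each of $u_i$, $1-u_i$, $u_iu_j$, $1-u_iu_j$ and $(1-u_i)(1-u_j)$ is equivalent to its own square. Moreover $u_iu_j(t_{ij}-a_{ij})\equiv0$.

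For $I\subset O^c$ with $|I|\ge k$, the constraints give $\sum_{i\in I}u_i\equiv|I|-k+\sum_{i\notin I}(1-w_i)^2$. Squaring,

$$
\frac1{n^2}\sum_{i,j\in I}u_iu_j\succeq\Big(\frac{|I|-k}{n}\Big)^2,\qquad\text{and in particular}\qquad\operatorname{ave}u_iu_j\succeq(1-2\varepsilon)^2. \tag{6}
$$

(i) Let $I=\{i\notin O:(a_i-\bar a)^2\le2V^\circ/\gamma\}$, where $\bar a$ is the mean of the $a_i$. Markov's inequality gives $(|I|-k)/n\ge\gamma/2$. For $i,j\in I$ we have $a_{ij}^2\le4V^\circ/\gamma$.

Since $q(0)=1$, Young's inequality gives

$$
Q(a,x)^2-\tfrac12x^{2d}+Ca^{4d}\ge0\qquad\text{for all real }a,x.
$$

For fixed $a$ this is a nonnegative polynomial in one variable, and hence a sum of squares. Substituting $x=V$ and using (6),

$$
L[\operatorname{ave}Q(t_{ij},V)^2]\ge\frac1{n^2}\sum_{i,j\in I}L[u_iu_jQ(a_{ij},V)^2]\ge\frac{\gamma^2}8L[V^{2d}]-C(V^\circ)^{2d}.
$$

The left side equals $L[F_2]+\kappa L[V^{2d}]$, and $\kappa\le\gamma^2/16$.

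(ii) Since $L[V]\ge0$, we may assume that $V^\circ>0$ and $F_2^\circ\le(\gamma^2/16)(V^\circ)^{2d}$. Then $\operatorname{ave}q(a_{ij}^2/V^\circ)^2\le\gamma^2/8$.

Choose $c_0>0$ with $q^2\ge1/2$ on $[0,c_0]$. At most a fraction $\gamma^2/4$ of the pairs have $a_{ij}^2\le c_0V^\circ$. The numbers $L[u_iu_j]$ lie in $[0,1]$, and by (6) their average is at least $\gamma^2$. Hence

$$
L[V]\ge\operatorname{ave}L[u_iu_j]\,a_{ij}^2\ge\tfrac34\gamma^2c_0V^\circ .
$$

(iii) Put $b_{ij}=1-u_iu_j$, $h_{ij}=t_{ij}^2-a_{ij}^2$ and $H=V-V^\circ$. Then $h_{ij}\equiv b_{ij}h_{ij}$, and (6) gives $\operatorname{ave}b_{ij}^2\preceq4\varepsilon$. By Lagrange's identity,

$$
H^2\equiv(\operatorname{ave}b_{ij}h_{ij})^2\preceq(\operatorname{ave}b_{ij}^2)(\operatorname{ave}h_{ij}^2)\preceq4\varepsilon\operatorname{ave}h_{ij}^2 .
$$

Also

$$
h_{ij}^2\equiv b_{ij}h_{ij}^2\preceq b_{ij}(t_{ij}^4+a_{ij}^4)\equiv t_{ij}^4-a_{ij}^4+2b_{ij}a_{ij}^4 ,
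$$

and $\operatorname{ave}(t_{ij}^4-a_{ij}^4)=3H^2+6V^\circ H+F_1-F_1^\circ$. With $T=\operatorname{ave}L[b_{ij}]a_{ij}^4$, these relations give

$$
(1-12\varepsilon)L[H^2]\le4\varepsilon\big(6V^\circ L[H]+L[F_1]-F_1^\circ+2T\big). \tag{7}
$$

To bound $T$, let $\omega_i=L[1-u_i]$. These numbers lie in $[0,1]$ and sum to at most $2\varepsilon n$. Since $L[b_{ij}]\le\omega_i+\omega_j$ and $a_{ij}^4\le2(a_i^4+a_j^4)$, we get $T\le4T_{2\varepsilon n}+8\varepsilon T_n$. Finally, use $L[H]^2\le L[H^2]$ in (7) and solve the quadratic inequality for $|L[H]|$. □

The program only controls directions supported in a few blocks. The following lemma extends this control to all directions.

**Lemma 6.3.** *Let $\Phi$ be a homogeneous polynomial of degree $\ell$. Suppose that $|\Phi(\mathbf v)|\le\tau\|\mathbf v\|_\Sigma^\ell$ whenever $\mathbf v$ is supported in a union of at most $\ell$ blocks. Then $|\Phi(\mathbf v)|\le e^\ell\tau\|\mathbf v\|_{\mathcal A}^\ell$ for all $\mathbf v$.*

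*Proof.* The symmetric multilinear form of $\Phi$ is

$$
\tilde\Phi(\mathbf v_1,\dots,\mathbf v_\ell)=\frac1{\ell!}\,\mathbb E\Big[\xi_1\cdots\xi_\ell\,\Phi\Big(\sum_j\xi_j\mathbf v_j\Big)\Big],
$$

where the $\xi_j$ are independent uniform signs. Suppose that each $\mathbf v_j$ is supported in a block. If all $\|\mathbf v_j\|_\Sigma\le1$, then $|\tilde\Phi|\le\tau\ell^\ell/\ell!\le e^\ell\tau$. By scaling, $|\tilde\Phi|\le e^\ell\tau\prod_j\|\mathbf v_j\|_\Sigma$ in general, including when a factor is zero. Expand $\Phi(\sum_A\mathbf v_A)$ multilinearly and take the infimum over decompositions. □

*Proof of Theorem 4.3.* Work on the event of Lemma 6.1. By part (i) of that lemma, evaluation at $\boldsymbol\zeta_i=\mathbf z_i^\circ$ and $w_i=1\{i\notin O\}$ is feasible at level $\varepsilon n$. The selected level is therefore at most $\varepsilon n$, and Lemma 6.2 applies. If $\varepsilon=0$, its part (iii) gives $L[V]=V^\circ$ for all $\mathbf v$, which is the last claim.

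First let $\mathbf v$ be supported in a union of at most $4d$ blocks. Feasibility gives $L[F_2]\le\theta L[V^{2d}]$, and we may assume $\theta\le\gamma^2/32$. Lemmas 6.2(i) and 6.1(i) then give $L[V^{2d}]\le C\|\mathbf v\|_\Sigma^{4d}$.

For every direction we have

$$
L[V]^{2d}\le L[V^2]^d\le L[V^{2d}]. \tag{8}
$$

The first inequality is Cauchy–Schwarz. For the second, apply $L$ to the nonnegative univariate polynomial $x^{2d}-u^d-du^{d-1}(x^2-u)$, with $x=V$ and $u=L[V^2]$.

Feasibility now gives $|L[F_l]|\le C\theta\|\mathbf v\|_\Sigma^{2k_l}$ on unions of at most $4d$ blocks. Lemma 6.1(i) gives the same bound for $F_l^\circ$. By Lemma 6.3, for all $\mathbf v$ and $l=1,2$,

$$
|L[F_l]|+|F_l^\circ|\le C\theta\|\mathbf v\|_{\mathcal A}^{2k_l},\qquad\big|V^\circ-\|\mathbf v\|_\Sigma^2\big|\le C\theta\|\mathbf v\|_{\mathcal A}^2. \tag{9}
$$

Insert (9) into Lemma 6.2(i) and (ii), and use (8). For every $\varepsilon\le\varepsilon_0$,

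$$
c\|\mathbf v\|_\Sigma^2-C\theta^{1/(2d)}\|\mathbf v\|_{\mathcal A}^2\le L[V]\le C\|\mathbf v\|_\Sigma^2+C\theta^{1/(2d)}\|\mathbf v\|_{\mathcal A}^2. \tag{10}
$$

For $\varepsilon\le1/24$, Lemmas 6.2(iii) and 6.1(ii) together with (9) give

$$
\big|L[V]-\|\mathbf v\|_\Sigma^2\big|\le Cb(\varepsilon)\|\mathbf v\|_\Sigma^2+C\theta^{1/2}\|\mathbf v\|_{\mathcal A}^2. \tag{11}
$$

Choose $\varepsilon_1\in(0,1/24]$ so that the first coefficient in (11) is at most $1/2$ for $\varepsilon\le\varepsilon_1$. In that range (11) implies (5). For $\varepsilon_1<\varepsilon\le\varepsilon_0$, the function $b$ is bounded away from zero, and (10) implies (5). In both cases the constants multiplying powers of $\theta$ are absorbed into $n^{-c}$, because $n\ge C$. □

## 6.3 Grouping and Bias of HEN

**Lemma 6.4.** *Assume (5). Let $J:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be finite somewhere, with $J-\frac\nu2\|\cdot\|_2^2$ convex for some $\nu\ge0$. Let $\boldsymbol\beta^*$ minimize $R+J$, and let $\hat{\boldsymbol\beta}$ minimize $\|\mathbf r(\cdot)\|_{\hat\Sigma}^2+J$. Put $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\mathbf r^*=\mathbf r(\boldsymbol\beta^*)$. If $\|\boldsymbol\Delta\|_{\mathcal A}\le B$ and $\|\mathbf r^*\|_{\mathcal A}\le B$, then*

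$$
\|\boldsymbol\Delta\|_\Sigma^2+\nu\|\boldsymbol\Delta\|_2^2\le Cb(\varepsilon)^2R(\boldsymbol\beta^*)+Cn^{-c/2}B^2,
$$

*with $c$ as in (5).*

*Proof.* The first $p$ coordinates of $2\Sigma\mathbf r^*$ form a subgradient of $J$ at $\boldsymbol\beta^*$. Those of $2\hat\Sigma(\mathbf r^*-\boldsymbol\Delta)$ form one at $\hat{\boldsymbol\beta}$. With $E=\hat\Sigma-\Sigma$, monotonicity of subgradients gives

$$
\|\boldsymbol\Delta\|_{\hat\Sigma}^2+\frac\nu2\|\boldsymbol\Delta\|_2^2\le\boldsymbol\Delta^\top E\,\mathbf r^* .
$$

By (5), $|\mathbf v^\top E\mathbf v|\le N(\mathbf v)^2$ for the seminorm $N(\mathbf v)=\sqrt{K-1}\,\|\mathbf v\|_\Sigma+n^{-c/2}\|\mathbf v\|_{\mathcal A}$. Polarization and scaling give $|\mathbf u^\top E\mathbf v|\le2N(\mathbf u)N(\mathbf v)$. Using the lower bound in (5), $K\le C$ and $\|\cdot\|_\Sigma\le\|\cdot\|_{\mathcal A}$, we obtain

$$
K^{-1}\|\boldsymbol\Delta\|_\Sigma^2+\frac\nu2\|\boldsymbol\Delta\|_2^2\le2(K-1)\|\boldsymbol\Delta\|_\Sigma\|\mathbf r^*\|_\Sigma+Cn^{-c/2}B^2 .
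$$

The result follows from the arithmetic–geometric mean inequality. □

*Proof of Theorem 4.4.* Apply Theorem 4.3 with $m=2$. Part i) is immediate.

For ii), let $\hat{\mathbf r}=\mathbf r(\hat{\boldsymbol\beta})$ and $\mathbf v=\mathbf e_j\pm\mathbf e_k$. The optimality conditions are

$$
2(\hat\Sigma\hat{\mathbf r})_j=\lambda(1-\alpha)\hat\beta_j+\lambda\alpha\phi_j,
$$

where $\phi_j$ is a subgradient of $|\cdot|$ at $\hat\beta_j$. Since $(\phi_j\pm\phi_k)(\hat\beta_j\pm\hat\beta_k)\ge0$,

$$
\lambda(1-\alpha)|\hat\beta_j\pm\hat\beta_k|\le2|\mathbf v^\top\hat\Sigma\hat{\mathbf r}|\le2\|\mathbf v\|_{\hat\Sigma}\,\hat\Sigma_{yy}^{1/2}.
$$

The last step uses $\|\hat{\mathbf r}\|_{\hat\Sigma}^2\le\hat\Sigma_{yy}$, which follows by comparison with $\boldsymbol\beta=\mathbf 0$. Each of $\mathbf v$ and $\mathbf e_{p+1}$ is supported in one block, so (5) proves ii).

For iii), comparison with $\boldsymbol\beta=\mathbf 0$ gives $\lambda\alpha\|\boldsymbol\beta^*\|_1\le1$ and $\lambda\alpha\|\hat{\boldsymbol\beta}\|_1\le C$. Since $\|\cdot\|_{\mathcal A}\le\|\cdot\|_1$, Lemma 6.4 applies with $J=\lambda P_\alpha$, $\nu=\lambda(1-\alpha)$ and $B=C(1+1/(\lambda\alpha))$. Decreasing $c$ absorbs the remaining constant. □

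## 6.4 Sparse Regression for Every Covariance Matrix

The next lemma is what removes the condition number. It shows that, with high probability, the panel predicts each active group nearly as well as the other active groups do. Little cancellation between the groups is then left once the panel has been regressed out.

**Lemma 6.5.** *Fix any covariance matrix of the predictors. With probability at least $1-\eta$ over $G_1,\dots,G_s$ and $D$, every $\boldsymbol\beta$ supported in $G_1\cup\dots\cup G_s$ can be written as $\sum_G\mathbf v_G$, with $\mathbf v_G$ supported in $D\cup G$ and*

$$
\sum_G\|\mathbf v_G\|_\Sigma\le2s\sqrt M\,\|\boldsymbol\beta\|_\Sigma .
$$

*Proof.* Condition on $G_1$. For a set $W$ of predictors, let $\Gamma(W)$ be the covariance matrix of the residual of $\mathbf x_{G_1}$ after linear regression on $\mathbf x_W$. It decreases in the positive semidefinite order, denoted here by $\preceq$, as $W$ grows.

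Put $\Gamma_0=\Gamma(G_2\cup\dots\cup G_s)$, and let $\Gamma_1,\dots,\Gamma_M$ be the corresponding matrices for the $M$ batches. These $M+1$ matrices are i.i.d., and $\Gamma(D)\preceq\Gamma_l$ for $l\ge1$.

For $\tau>0$ let $\Omega_l=(\Gamma_l+\tau I)^{-1}$ and $\Omega=\sum_{l=0}^M\Omega_l$. The numbers $\operatorname{tr}(\Omega^{-1}\Omega_l)$ are nonnegative, identically distributed, and sum to $|G_1|\le g$. By Markov's inequality, $\operatorname{tr}(\Omega^{-1}\Omega_0)\le1/2$ except with probability at most $2g/(M+1)\le\eta/s$. In that case $\Omega_0\preceq\Omega/2$, so

$$
\Omega_0\preceq\sum_{l=1}^M\Omega_l\preceq M(\Gamma(D)+\tau I)^{-1}.
$$

Inverting gives $\Gamma(D)\preceq M\Gamma_0+M\tau I$. The events defined by this last inequality decrease as $\tau\downarrow0$. Hence, with probability at least $1-\eta/s$,

$$
\Gamma(D)\preceq M\Gamma_0. \tag{12}
$$

By a union bound, the analogue of (12) holds for all $s$ groups with probability at least $1-\eta$.

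On that event, write $\boldsymbol\beta=\sum_{i=1}^s\boldsymbol\beta^{(i)}$ with $\boldsymbol\beta^{(i)}$ supported in $G_i$. Let $\mathbf c^{(i)}$, supported in $D$, be regression coefficients of $\mathbf x^\top\boldsymbol\beta^{(i)}$ on $\mathbf x_D$.

The residual variance of $\mathbf x^\top\boldsymbol\beta^{(i)}$ given the other active groups is at most $\|\boldsymbol\beta\|_\Sigma^2$, because $\boldsymbol\beta-\boldsymbol\beta^{(i)}$ is supported in those groups. By (12),

$$
\|\boldsymbol\beta^{(i)}-\mathbf c^{(i)}\|_\Sigma\le\sqrt M\,\|\boldsymbol\beta\|_\Sigma .
$$

The vector $\sum_i\mathbf c^{(i)}$ gives the regression of $\mathbf x^\top\boldsymbol\beta$ on $\mathbf x_D$, so its $\Sigma$-norm is at most $\|\boldsymbol\beta\|_\Sigma$. The decomposition

$$
\boldsymbol\beta=\sum_i(\boldsymbol\beta^{(i)}-\mathbf c^{(i)})+\sum_i\mathbf c^{(i)}
$$

therefore has total norm at most $(s\sqrt M+1)\|\boldsymbol\beta\|_\Sigma$. Assign the $i$th term of the first sum to $G_i$, and the second sum to $G_1$. □

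*Proof of Theorem 4.5.* The blocks have size at most $m=Msg$, so the sample size condition of Theorem 4.3 holds. Apply that theorem conditionally on the groups and the parameters. Its event and the event of Lemma 6.5 both occur with probability at least $1-\eta-1/n$.

After enlarging the constant in the sample size condition, (5) implies

$$
K_1^{-1}\|\mathbf v\|_\Sigma^2\le\|\mathbf v\|_{\hat\Sigma}^2\le K_1\|\mathbf v\|_\Sigma^2 \tag{13}
$$

for every $\mathbf v$ supported in one block, where $K_1$ depends only on $\varepsilon_0$. Take $C_1=2K_1$ in (4).

Let $\mathcal C$ be the convex set of sums $\sum_G\mathbf v_G$ allowed by (4). Since $\|\boldsymbol\beta_0\|_\Sigma\le\operatorname{sd}(y)$, Lemma 6.5 and (13) show that $\boldsymbol\beta_0\in\mathcal C$. By (13) again, every $\boldsymbol\beta\in\mathcal C$ satisfies $\|\boldsymbol\beta\|_{\mathcal A}\le Cs\sqrt M\operatorname{sd}(y)$.

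The vector $\boldsymbol\beta_0$ minimizes $R$ over $\mathbb R^p$, with $R(\boldsymbol\beta_0)=\sigma^2$. Apply Lemma 6.4 with $J$ equal to zero on $\mathcal C$ and infinite elsewhere, $\nu=0$, $\boldsymbol\beta^*=\boldsymbol\beta_0$ and $B=Cs\sqrt M\operatorname{sd}(y)$. This gives

$$
\|\hat{\boldsymbol\beta}^P-\boldsymbol\beta_0\|_\Sigma^2\le Cb(\varepsilon)^2\sigma^2+Cn^{-c/2}s^2M\operatorname{Var}(y).
$$

With a large enough exponent in the sample size condition, $Cs^2M\le n^{c/4}$. Taking square roots and renaming $c$ completes the proof. □
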